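# Parametrized polynomial invariants of solvable loops with floor division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete methods for generating polynomial invariants assume that division is exact. We study unguarded solvable loops over the integers whose single body may divide by constants, rounding down. We prove that the finite sequences of remainders such a loop produces, over all initial states, form a regular language. This language is recognized by the residues of the variables modulo one explicit integer. Consequently, the ideal of all polynomial relations between the initial and the current state is computable. For affine bodies, checking one relation, with exponents in unary, is PSPACE-complete. For branching programs with congruence tests, we characterize the finite families of invertible matrices that guarantee regularity. When these matrices commute we obtain a dichotomy: either the relations are always computable, or reachability of a location is undecidable.

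## 1 Introduction

The proof of a program with loops rests on invariants, and in numerical code these are often polynomial equalities. For several classes of loops, all such equalities can be found automatically. The algorithms that find them compute in a field. Programs, on the other hand, divide integers and discard the remainder.

De Oliveira, Bensalem and Prevosto [8] linearize a solvable loop and obtain invariants from the eigenvectors of the resulting matrix. Their invariants are *parametrized*: they are computed without knowing the initial state, so one analysis serves every use of the loop. Their conclusion points out that integer division defeats the linearization. Halving $x$ and doubling $y$ preserves $xy$ over $\mathbb Q$, but not over $\mathbb Z$. This suggests a question.

> Can all parametrized polynomial invariants of a solvable loop still be computed when its divisions are integer divisions?

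One can let each remainder be chosen non-deterministically. This is sound but incomplete, because the remainders of different iterations are correlated. Tracking them exactly looks difficult, since tests on remainders suffice in general for universal computation [6].

We show that the answer is nevertheless positive for floor division by constants.

1. The remainder sequences of a single-body solvable loop, taken over all initial states, are exactly the words of an explicit finite automaton (Theorem 1). No assumption is made on the dimension or the eigenvalues.
2. All polynomial relations between the initial and the current state of such a loop are computable, with no degree bound (Theorem 2). For affine bodies, checking a relation with unary exponents is PSPACE-complete (Theorem 6).
3. Both the regularity and the computability extend to branching programs whose matrices satisfy a condition we call *correctability*. For invertible matrices, this condition is necessary for all programs built on them to have regular traces (Theorem 3). For commuting invertible matrices, it is exactly the boundary of decidability (Theorem 4).
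4. Checking an invariant becomes undecidable if we fix the initial state, allow two unrestricted affine bodies, or round towards zero (Theorem 5).

**Outline.** Section 2 defines the programs we consider, and Section 3 illustrates the method. Section 4.1 builds the automaton and Section 4.2 derives the invariants. Sections 4.3 and 4.4 treat multiple bodies and the limits of the method. Section 5 deals with complexity. The proofs are in the appendix.

**State of the art.** Solvable mappings were introduced in [14]. For affine programs, invariants of bounded degree are computable by linear algebra [13], and Hrushovski, Ouaknine, Pouly and Worrell [10] compute the invariants of all degrees. Cyphert and Kincaid [7] compute the relations between initial and final states for solvable transition ideals. In all these works, completeness refers to exact arithmetic. Adding equality tests to affine programs makes the problem undecidable [13]. We know of no earlier complete method for loops with integer division.

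Baier et al. [1] study a single orbit of a rounded linear map. They prove that point-to-point reachability is PSPACE-complete when no eigenvalue has modulus one. We consider all orbits together, and need no such hypothesis.

The closest ideas come from dynamics. Terras [15] showed that the $3x+1$ map realizes every finite parity sequence. Bosio and Vivaldi [4] embedded certain discretized planar rotations in expanding $p$-adic maps. Delvenne, Kůrka and Blondel [9, Proposition 14] show that a symbolic system has regular traces if it has the *shadowing* property, meaning that approximate orbits stay close to true ones. Shadowing is known for several classes of $p$-adic maps in one variable [2].

Theorem 1 follows the principle of [9]. What we add is that every solvable loop with floor division has the required shadowing property, with an explicit modulus, together with the converse results of Section 4.3.

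## 2 Preliminaries

**Mathematical background.** Congruences between vectors are read componentwise. Let $g$ be a polynomial mapping whose rational coefficients have common denominator $q$. For integer vectors $x,y$ and an integer $D\ge1$,

$$x\equiv y \pmod{qD}\quad\Longrightarrow\quad \text{all entries of } g(x)-g(y) \text{ lie in } D\mathbb Z. \tag{1}$$

We use the following result.

**Theorem A** ([10, Theorem 3]). *Consider a finite graph whose edges are labelled by affine maps of $\mathbb Q^k$, and start from the vector $0$ at a given vertex. For each vertex, one can compute generators of the ideal of polynomials that vanish on all vectors reaching it.*

Since these vectors are rational, the generators can be taken with rational coefficients.

**Programming model.** The variables $X=(x_1,\dots,x_n)$ range over $\mathbb Z$. A *loop* has the following syntax, where $d$ is a positive integer literal.

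```
loop ::= while (*) do i done
i    ::= i ; i  |  (x1,...,xn) := (exp,...,exp)
exp  ::= integer | variable | exp + exp | exp * exp | exp div d
```

The value of $e \operatorname{div} d$ is $\lfloor e/d\rfloor$, and $e \bmod d$ abbreviates $e-d\,(e \operatorname{div} d)$. A loop is *affine* if every product has an integer literal as a factor.

Give each division its own symbol $\rho_i$ for the remainder, and replace $e\operatorname{div}d$ by $(e-\rho_i)/d$. The body then becomes a polynomial mapping $g(X,\rho)$ with rational coefficients. For a partition of the variables into $s$ blocks, we write $x[j]$ for the $j$-th block of $x$ and $x[<j]$ for the earlier blocks.

**Definition 1.** *A loop is solvable if, for some partition, there are rational matrices $M_j$ and polynomial mappings $P_j$ such that*

$$g(X,\rho)[j]=M_j\,X[j]+P_j(X[<j],\rho)\qquad(1\le j\le s).$$

This is the definition of [14], with the remainders placed before all blocks. A remainder may be computed from any variables, including those of later blocks. All affine loops are solvable. So is the binary multiplication

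$$(x,y,z):=(2x,\ y\operatorname{div}2,\ z+x\,(y\bmod 2)).$$

To cover branching and nested loops, we use a more general model.

**Definition 2.** *A program consists of finitely many locations, an initial location $\ell_0$, a modulus $m$, and finitely many transitions $(\ell,G,g,\ell')$. The guard $G\subseteq\mathbb Z^n$ is a union of residue classes modulo $m$. The update $g$ is a polynomial mapping with rational coefficients such that $g(G)\subseteq\mathbb Z^n$.*

*The program is solvable if, for one partition common to all transitions, each update satisfies $g(X)[j]=M\,X[j]+P(X[<j])$, where $M$ and $P$ depend on $j$ and on the transition. The matrices occurring in block $j$ form the diagonal family $\mathcal M_j$.*

A *run* starts at $\ell_0$ with any vector of $\mathbb Z^n$. At location $\ell$ with a vector $x\in G$, it may take the transition $(\ell,G,g,\ell')$ and move to $\ell'$ with the vector $g(x)$. Runs are finite, and the *trace* of a run is its sequence of transitions. Unless stated otherwise, $q$ denotes a common denominator of the coefficients of all updates.

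A loop is a program with one location and one transition for each vector $\rho$ of remainders. The guard of this transition is the set of states that produce $\rho$, and its update is $g(\cdot,\rho)$.

For $m$ one can take the product of the divisors $d_1,d_2,\dots$ of all divisions in the body. Indeed, execute the body from two states congruent modulo $m$. By induction, the first $i$ divisions give the same remainders and leave all values congruent modulo $m/(d_1\cdots d_i)$.

A solvable loop is therefore a solvable program in which each diagonal family contains a single matrix. Its traces are its remainder sequences.

**Definition 3.** *A polynomial $P\in\mathbb Q[X_0,X]$ in $2n$ variables is a parametrized invariant at $\ell$ if $P(x_0,x)=0$ whenever a run starting with the vector $x_0$ reaches $\ell$ with the vector $x$. These polynomials form an ideal $I_\ell$.*

For instance, $xy+z-x_0y_0-z_0$ is a parametrized invariant of the binary multiplication.

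## 3 Overview of our approach

**Steps of the generation.** Consider the following loop, whose guards are defined modulo $m=2$.

```
while (*) do
   (x,y,z) := (2*y + 2, x div 2, z + 1 - 2*(y mod 2))
done
```

Let $b=y\bmod2$ and $c=(x\operatorname{div}2)\bmod2$. An iteration sends $(b,c)$ to $(c,1-b)$, so it preserves $z-b-c$. This gives the parametrized invariant

$$\prod_{i=-2}^{2}(z-z_0-i).$$

If the remainders are chosen freely, then $y\bmod 2$ can stay equal to $0$, the variable $z$ is unbounded, and the invariant is lost. Tracking the variables modulo $2$ does not help, because the next parity of $y$ depends on $x$ modulo $4$.

We may track the variables modulo a larger even number $N$, but each division discards some of this information. Here two iterations increase $y$ by exactly $1$, and the residues only record this modulo $N/2$. Whatever $N$ is, the graph of residues has paths that no run follows.

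The main point is that, for a suitable $N$, the *labels* of these paths are all correct. A path gives a sequence of vectors that obeys the loop up to errors divisible by $N$. We remove the errors by moving each vector by a multiple of $m$, which changes no remainder.

For a multiplication by $2$, an error is removed by adjusting the later vectors. For a division by $2$, it is removed by adjusting the earlier ones, including the initial state. A general matrix mixes the two behaviours, in a way that depends on the prime. An argument in the style of Gauss's lemma handles all cases at once.

The method thus has two steps:

1. replace the guards by an exact finite automaton;
2. linearize the updates and compute the invariants along this automaton.

**Extension of the basic method.** With several bodies, the matrix changes from one iteration to the next. If a variable can be both doubled and halved, it acts as a stack, and errors cannot always be removed. Section 4.3 determines when this obstruction appears.

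## 4 Automated generation of parametrized invariants

### 4.1 Reduction to a finite automaton

**Correction of errors.** We first isolate the property of matrices that the method needs.

**Definition 4.** *Let $K\ge1$ be an integer. A finite family $\mathcal M$ of rational $n\times n$ matrices is $K$-correctable if, for all $t$, all $M_1,\dots,M_t\in\mathcal M$ and all $e_1,\dots,e_t\in K\mathbb Z^n$, there are $u_0,\dots,u_t\in\mathbb Z^n$ such that*

$$u_k=M_ku_{k-1}+e_k\qquad(1\le k\le t). \tag{2}$$

*It is correctable if it is $K$-correctable for some $K$.*

The constant $K$ must not depend on $t$, although the denominators of $M_t\cdots M_1$ may grow exponentially.

**Property 1.** *If $M$ is an $n\times n$ matrix such that $qM$ has integer entries, then $\{M\}$ is $q^{n-1}$-correctable. For each $n$ and $q$, no smaller constant works for all such matrices.*

**Property 2.** *Let $\mathcal M$ be a finite family of rational $n\times n$ matrices.*

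1. *If $\mathcal M$ is $K$-correctable, so is $\mathcal M\cup\{Id\}$.*
2. *Suppose that for each prime $p$, either all matrices of $\mathcal M$ have denominators prime to $p$, or all have inverses with denominators prime to $p$. Then $\mathcal M$ is $1$-correctable.*
3. *Given $\mathcal M$ and $K$, it is decidable whether $\mathcal M$ is $K$-correctable.*

**Residue automaton.** We now define the automaton that replaces the guards.

**Definition 5.** *Let $N$ be a multiple of $m$. The states of $\mathcal A_N$ are the pairs $(\ell,r)$ with $r\in(\mathbb Z/N\mathbb Z)^n$, and all states $(\ell_0,r)$ are initial. For each transition $\tau=(\ell,G,g,\ell')$ and each $x\in G$, there is an edge*

$$(\ell,\ x\bmod N)\xrightarrow{\ \tau\ }(\ell',\ g(x)\bmod N).$$

By (1), the edges can be listed by letting $x$ range over the residues modulo $qN$.

**Theorem 1.** *Consider a solvable program with $s$ blocks, in which each $\mathcal M_j$ is $K_j$-correctable. Put*

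$$N=m\,q^{s-1}K_1\cdots K_s .$$

*A word is the trace of a run ending at $\ell$ if and only if it labels a path of $\mathcal A_N$ from an initial state to a state $(\ell,r)$. For every solvable loop in $n$ variables, this holds with $N=m\,q^{n-1}$.*

In the example of Section 3, the theorem gives $N=8$.

**Remark.** The theorem concerns finite traces. An infinite path of $\mathcal A_N$ need not come from an integer initial state. The theorem therefore does not decide termination, which is tied to Collatz-type problems already in one variable [5].

### 4.2 Invariant generation

Every trace is followed by a whole residue class of initial states. A polynomial relation that holds on such a class holds identically. Once the traces are known, the rest of the computation can therefore take place over $\mathbb Q$.

**Theorem 2.** *There is an algorithm that, given a solvable program whose diagonal families are correctable, computes generators of $I_\ell$ for every location $\ell$. In particular, the ideal of parametrized invariants of every solvable loop is computable.*

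**Algorithm.** When the degree is bounded, linear algebra suffices, as in [8, 13]. Let $\delta\ge1$ bound the degrees of the updates. Give weight $\delta^{j-1}$ to the variables of $X[j]$, and weight $1$ to those of $X_0$. Let $W$ be the space of polynomials whose weighted degree is at most a chosen bound.

Attach a subspace $W_\sigma$ of $W$ to each state $\sigma$ of $\mathcal A_N$, with $N$ as in Theorem 1.

1. Set $W_\sigma=\{P\in W: P(X,X)=0\}$ if $\sigma$ is initial, and $W_\sigma=W$ otherwise.
2. For an edge from $\sigma$ to $\sigma'$ with update $g$, keep in $W_{\sigma'}$ only the polynomials $P$ such that $P(X_0,g(X))\in W_\sigma$.
3. Repeat step 2 until no edge causes a change.

**Property 3.** *Under the hypotheses of Theorem 1, this procedure terminates with $I_\ell\cap W=\bigcap_rW_{(\ell,r)}$.*

The output is also an inductive assertion: at location $\ell$, if $x\equiv r\pmod N$, then every polynomial of $W_{(\ell,r)}$ vanishes at $(x_0,x)$. Hence every parametrized invariant has an inductive proof by cases on the residues modulo $N$.

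**Initial conditions.** Theorems 1 and 2 are unchanged if the initial states are restricted to $\mathbb N^n$. Indeed, every residue class meets $\mathbb N^n$ in a set on which no nonzero polynomial vanishes. The theorems thus cover the division of the C language when the inputs range over $\mathbb N^n$, the dividends stay non-negative and overflow is ignored.

A block whose diagonal matrices have integer entries may also be initialized to constants, as accumulators usually are. The initializing transition adds $0$ to that diagonal family and $Id$ to the others, which is harmless by Property 2.

### 4.3 Multiple bodies

Property 2 covers many branching programs. One example is the Collatz map, whose diagonal family is $\{1/2,\,3/2\}$. Another is any solvable program with blocks of size one in which each diagonal family is contained in $\mathbb Z$ or in $\{1,\,1/2\}$.

We now show that, for invertible matrices, correctability is forced by regularity. An *$\mathcal M$-program* is a solvable program whose diagonal families are all contained in $\mathcal M\cup\{Id\}$.

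**Theorem 3.** *Let $\mathcal M\subset GL_n(\mathbb Q)$ be finite. Every $\mathcal M$-program has a regular set of traces if and only if $\mathcal M$ is correctable.*

For commuting matrices, correctability can be read from the eigenvalues. Let $F$ be a number field containing the eigenvalues of all matrices of $\mathcal M$. A *joint eigenvalue* is a map $\lambda:\mathcal M\to F$ such that, for some nonzero row vector $\varphi$ over $F$,

$$\varphi M=\lambda(M)\varphi\qquad\text{for all }M\in\mathcal M .$$

These vectors $\varphi$ are the common semi-invariants of [8]. We write $v_{\mathfrak p}$ for the valuation at a nonzero prime ideal $\mathfrak p$ of the ring of integers of $F$.

**Theorem 4.** *Let $\mathcal M\subset GL_n(\mathbb Q)$ be a finite commuting family. The following are equivalent.*

- *(a) There are no joint eigenvalue $\lambda$, prime $\mathfrak p$ and matrices $A,B\in\mathcal M$ with $v_{\mathfrak p}(\lambda(A))>0>v_{\mathfrak p}(\lambda(B))$.*
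- *(b) The family $\mathcal M$ is correctable.*
- *(c) The ideals $I_\ell$ are computable for all $\mathcal M$-programs.*
- *(d) It is decidable whether some run of a given $\mathcal M$-program reaches a given location.*

For $n=1$, condition (a) says that no prime divides both the numerator of one multiplier and the denominator of another.

### 4.4 Limits of the method

The result for loops assumes an arbitrary initial state, a single body and floor division. None of these assumptions can simply be dropped.

**Theorem 5.** *The following problems are undecidable.*

1. *Given a solvable loop in three variables, one initial state and a polynomial, does the polynomial vanish along the whole orbit of that state?*
2. *Given a loop in four variables that chooses non-deterministically between two affine bodies, is $(z-z_0)(z-z_0-1)$ a parametrized invariant?*
3. *The same question for a single affine body in four variables, when divisions round towards zero.*

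These reductions use known encodings. The second represents a tape by two stacks, as in [12]. The third uses an observation of Ben-Amram, Genaim and Masud [3]: division towards zero can test a sign.

## 5 Complexity

For a solvable loop, the automaton has $(mq^{n-1})^n$ states. This is polynomial in $m$ and $q$ when the number of variables is fixed, and at least exponential in general. For affine loops, the cost of checking an invariant can be determined exactly.

**Theorem 6.** *Given an affine loop and a polynomial $P$, with constants in binary and exponents in unary, deciding whether $P$ is a parametrized invariant is PSPACE-complete. It is already PSPACE-hard for $P=(z-z_0)(z-z_0-1)$.*

The lower bound evaluates Boolean gates by rounding, as in [1].

## 6 Conclusion and future work

Floor division by constants does not prevent the computation of all parametrized polynomial invariants of a solvable loop. When the initial state is left free, the correlations between remainders are described exactly by a finite automaton, and linearization then applies without loss.

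Two questions remain open. We do not know whether correctability is decidable for non-commuting families, since Property 2 only gives a semi-decision procedure. Nor do we know whether every non-correctable family of invertible matrices leads to undecidability.

We have not implemented the method. An implementation should look for small moduli first: in the example of Section 3, the modulus $4$ is already exact.

## References

1. C. Baier, F. Funke, S. Jantsch, T. Karimov, E. Lefaucheux, J. Ouaknine, A. Pouly, D. Purser, and M. A. Whiteland. Reachability in dynamical systems with rounding. In *FSTTCS 2020*. arXiv:2009.13353.
2. J. Bastos, D. Caprio, and A. Messaoudi. Shadowing and stability in $p$-adic dynamics. arXiv:2001.02737, 2020.
3. A. M. Ben-Amram, S. Genaim, and A. N. Masud. On the termination of integer loops. *ACM Trans. Program. Lang. Syst.*, 34(4), 2012.
4. D. Bosio and F. Vivaldi. Round-off errors and $p$-adic numbers. *Nonlinearity*, 13:309–322, 2000.
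5. M. Carelli. Loop termination and generalized Collatz sequences. arXiv:2605.15094, 2026.
6. J. H. Conway. Unpredictable iterations. In *Proc. 1972 Number Theory Conference*, pages 49–52, 1972.
7. J. Cyphert and Z. Kincaid. Solvable polynomial ideals: the ideal reflection for program analysis. In *POPL 2024*.
8. S. de Oliveira, S. Bensalem, and V. Prevosto. Polynomial invariants by linear algebra. In *ATVA 2016*. arXiv:1611.07726.
9. J.-C. Delvenne, P. Kůrka, and V. Blondel. Decidability and universality in symbolic dynamical systems. *Fundam. Inform.*, 74(4), 2006. arXiv:cs/0404021.
10. E. Hrushovski, J. Ouaknine, A. Pouly, and J. Worrell. Polynomial invariants for affine programs. In *LICS 2018*. arXiv:1802.01810.
11. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
12. C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, 64:2354–2357, 1990.
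13. M. Müller-Olm and H. Seidl. A note on Karr's algorithm. In *ICALP 2004*.
14. E. Rodríguez-Carbonell and D. Kapur. Generating all polynomial invariants in simple loops. *J. Symb. Comput.*, 42(4):443–476, 2007.
15. R. Terras. A stopping time problem on the positive integers. *Acta Arith.*, 30:241–252, 1976.
16. W.-G. Tzeng. On path equivalence of nondeterministic finite automata. *Inf. Process. Lett.*, 58(1):43–46, 1996.

## 7 Appendix

### Correction for one matrix

*Proof of Property 1.* Put $K=q^{n-1}$ and $\chi(T)=\det(T\,Id-M)$. Let $c$ be the least positive integer such that $h=c\chi=\sum_{i=0}^nh_iT^i$ has integer coefficients. No prime divides all the $h_i$, since it would divide $h_n=c$ and contradict minimality.

Consider the linear map

$$\mathbb Z^{t+n}\to\mathbb Z^t,\qquad (y_0,\dots,y_{t+n-1})\mapsto\Big(\sum_{i=0}^nh_iy_{k+i}\Big)_{0\le k<t}.$$

The rows of its matrix are the coefficient vectors of $h,Th,\dots,T^{t-1}h$. They are linearly independent modulo every prime $p$, because $h\ne0$ in the integral domain $\mathbb F_p[T]$. The cokernel is therefore a finitely generated abelian group $C$ with $C=pC$ for every prime $p$. Hence $C=0$ and the map is onto.

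Let $e_1,\dots,e_t\in K\mathbb Z^n$. Applying this to each coordinate gives vectors $y_0,\dots,y_{t+n-1}\in\mathbb Z^n$ such that

$$\sum_{i=0}^nh_iy_{k+i}=e_{k+1}/K\qquad(0\le k<t).$$

Write the adjugate of $T\,Id-M$ as $\sum_{i=0}^{n-1}B_iT^i$, and set $B_{-1}=B_n=0$. Its entries are minors of order $n-1$, so each $KB_i$ is an integer matrix. The adjugate identity gives $c(B_{i-1}-MB_i)=h_i\,Id$. Define the integer vectors

$$u_k=cK\sum_{i=0}^{n-1}B_i\,y_{k+i}\qquad(0\le k\le t).$$

Then

$$u_{k+1}-Mu_k=cK\sum_{i=0}^n(B_{i-1}-MB_i)\,y_{k+i}=K\sum_{i=0}^nh_iy_{k+i}=e_{k+1}.$$

For optimality, let $M$ have entries $1/q$ just below the diagonal and $0$ elsewhere, and suppose that $\{M\}$ is $K'$-correctable. Take $t=n$, $e_1=(K',0,\dots,0)$ and $e_k=0$ for $k>1$. The $k$-th coordinate of $u_k$ is then $K'/q^{k-1}$, so $q^{n-1}$ divides $K'$. ∎

### Correction for families

*Proof of Property 2.* (1) We use induction on the number of indices $k$ with $M_k=Id$. If $M_1=Id$, solve the remaining steps and set $u_0=u_1-e_1$. If $M_k=Id$ with $k>1$, merge steps $k-1$ and $k$ into one step with matrix $M_{k-1}$ and error $e_{k-1}+e_k$. Solve the shorter system and set $u_{k-1}=u_k-e_k$.

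(2) For later use, we prove the statement over the ring of integers $\mathcal O$ of any number field, with prime ideals in place of primes. Fix $M_1,\dots,M_t$. Let $H$ be the $\mathcal O$-module of sequences $(u_k-M_ku_{k-1})_{1\le k\le t}$ with all $u_k\in\mathcal O^n$.

We must show that $(\mathcal O^n)^t\subseteq H$. An inclusion of modules can be checked after localizing at each nonzero prime $\mathfrak p$. If all matrices are $\mathfrak p$-integral, solve (2) forwards from $u_0=0$. If all inverses are $\mathfrak p$-integral, solve it backwards from $u_t=0$, using $u_{k-1}=M_k^{-1}(u_k-e_k)$.

(3) Let $q$ be a common denominator of $\mathcal M$. For a word $M_1,\dots,M_t$, define $H$ as above with $\mathcal O=\mathbb Z$, and let $E=(K\mathbb Z^n)^t$. Solving forwards from $u_0=0$ shows that $q^tE\subseteq H$. If $E\subseteq H+qE$, then iterating gives $E\subseteq H+q^tE=H$. So $\mathcal M$ is $K$-correctable exactly when $E\subseteq H+qE$ for every word.

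Now build an automaton on the state set $(\mathbb Z/q^2K\mathbb Z)^n$, with all states initial and accepting. Its letters are the pairs $(M,e)$ with $M\in\mathcal M$ and $e\in(K\mathbb Z/qK\mathbb Z)^n$. It moves from $u$ to $u'$ on $(M,e)$ when $u'-Mu-e\in qK\mathbb Z^n$. This condition does not depend on the representatives. The inclusions $E\subseteq H+qE$ all hold if and only if the automaton accepts every word, which is decidable. ∎

### Regularity theorem

*Proof of Theorem 1.* Reducing a run modulo $N$ gives a path with the same label.

Conversely, take a path from an initial state, labelled $\tau_1\cdots\tau_t$ with $t\ge1$. Let $G_k$ and $g_k$ be the guard and the update of $\tau_k$. Choose a vector $a_{k-1}\in G_k$ that witnesses the $k$-th edge, and set $a_t=g_t(a_{t-1})$. Then

$$g_k(a_{k-1})\equiv a_k\pmod N\qquad(1\le k\le t). \tag{3}$$

Put $N_j=m\,q^{s-j}K_{j+1}\cdots K_s$. Then $N_s=m$, each $K_jN_j$ divides $N$, and $N_{j-1}=qK_jN_j$ for $j\ge2$.

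We construct integer vectors $x_0,\dots,x_t$, one block at a time, such that

$$x_k[j]\equiv a_k[j]\pmod{N_j}\quad(0\le k\le t),\qquad x_k[j]=g_k(x_{k-1})[j]\quad(1\le k\le t). \tag{4}$$

The second condition involves only the first $j$ blocks.

Suppose that the blocks before $j$ have been constructed. Write $g_k(X)[j]=M_kX[j]+P_k(X[<j])$ with $M_k\in\mathcal M_j$, and set

$$e_k=M_k\,a_{k-1}[j]+P_k(x_{k-1}[<j])-a_k[j].$$

This vector splits as

$$e_k=\big(g_k(a_{k-1})-a_k\big)[j]+\big(P_k(x_{k-1}[<j])-P_k(a_{k-1}[<j])\big).$$

The first term is divisible by $K_jN_j$, by (3). The second is zero if $j=1$. If $j>1$, the earlier blocks of $x_{k-1}$ and $a_{k-1}$ are congruent modulo $N_{j-1}=qK_jN_j$, so the second term is divisible by $K_jN_j$, by (1).

Apply $K_j$-correctability to the errors $e_k/N_j$, and multiply the solution by $N_j$. This gives integer vectors $u_k$, divisible by $N_j$, with $u_k=M_ku_{k-1}+e_k$. Set $x_k[j]=a_k[j]+u_k$. Then

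$$M_kx_{k-1}[j]+P_k(x_{k-1}[<j])=a_k[j]+e_k+M_ku_{k-1}=x_k[j],$$

which proves (4) for block $j$.

When all blocks are constructed, we have $x_k=g_k(x_{k-1})$ and $x_k\equiv a_k\pmod m$. Guards are unions of classes modulo $m$, so $x_{k-1}\in G_k$. The vectors $x_k$ thus form a run with trace $\tau_1\cdots\tau_t$.

For a loop with blocks of sizes $n_j$, Property 1 allows $K_j=q^{n_j-1}$. This gives $N=mq^{s-1}q^{n-s}=mq^{n-1}$. ∎

### Invariants set

*Proof of Theorem 2.* By Property 2(3), we can find the constants $K_j$ by trying $1,2,3,\dots$ in turn. We then build the automaton $\mathcal A_N$ of Theorem 1. For a word $w$, let $g_w$ be the composition of its updates.

Suppose that $x_0$ starts a run with trace $w$ of length $t$, and let $y_0\equiv x_0\pmod{mq^t}$. By (1) and induction, $y_0$ can take the same first $k$ transitions, and the resulting vectors are congruent modulo $mq^{t-k}$. So the whole class of $x_0$ modulo $mq^t$ follows $w$. A polynomial that vanishes on a residue class is zero. Hence

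$$P\in I_\ell\iff P(X,g_w(X))=0\text{ in }\mathbb Q[X]\text{ for every trace }w\text{ ending at }\ell. \tag{5}$$

We next linearize all updates at once, in the manner of [8]. With the weights of Section 4.2, the $j$-th block of each update has weighted degree at most $\delta^{j-1}$. Substituting an update therefore never increases the weighted degree.

Let $\mu(X)$ be the column of all monomials of weighted degree at most $\delta^{s-1}$. It contains every variable, so $X=\pi\mu(X)$ for a projection $\pi$. Each transition $\tau$ has a rational matrix $A_\tau$ with $\mu(g_\tau(X))=A_\tau\mu(X)$. Thus $g_w(X)=\pi A_w\mu(X)$, where $A_w$ is the corresponding product.

Let $Y$ be a matrix of new variables. Label each $\tau$-edge of $\mathcal A_N$ by the map $Y\mapsto A_\tau Y$. Add a starting vertex, joined to every initial state by the constant map $Y\mapsto Id$.

Apply Theorem A and intersect the ideals of the states $(\ell,r)$. By Theorem 1, the result is the ideal $J_\ell\subseteq\mathbb Q[Y]$ of polynomials that vanish at $A_w$ for every trace $w$ ending at $\ell$.

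By (5), $P\in I_\ell$ exactly when all coefficients of $P(X_0,\pi Y\mu(X_0))$, seen as a polynomial in $X_0$, lie in $J_\ell$. Equivalently,

$$I_\ell=\big\langle J_\ell,\ X-\pi Y\mu(X_0)\big\rangle\cap\mathbb Q[X_0,X].$$

This elimination ideal is computable with Gröbner bases. ∎

*Proof of Property 3.* The space $W$ has finite dimension and is stable under substitution of the updates. Each change lowers the dimension of some $W_\sigma$, so the procedure stops.

Let $W^*_\sigma$ be the set of $P\in W$ such that $P(X,g_w(X))=0$ for every word $w$ leading from an initial state to $\sigma$. The inclusions $W^*_\sigma\subseteq W_\sigma$ hold at the start. Step 2 preserves them, because $P\in W^*_{\sigma'}$ implies $P(X_0,g(X))\in W^*_\sigma$.

Once no edge causes a change, induction on the length of the path gives $W_\sigma\subseteq W^*_\sigma$. The claim follows from (5) and Theorem 1. ∎

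### Multiple bodies

*Proof of Theorem 3.* Correctability implies regularity, by Property 2(1) and Theorem 1.

For the converse, let $q$ be a common denominator of the matrices of $\mathcal M$ and of their inverses. Consider the program with one location and one transition for each $M\in\mathcal M$ and each $f\in q^{-1}\mathbb Z^n\cap[0,q)^n$. Its guard is $Mx+f\in\mathbb Z^n$ and its update is $Mx+f$.

For each $M$, every integer vector $x$ has a successor, obtained with $f=\lceil Mx\rceil-Mx$. Every integer vector $y$ also has a predecessor, namely $M^{-1}(y-f)$ with $f=y\bmod q$.

Suppose that a deterministic automaton with $S$ states accepts the traces of this program. We show that $\mathcal M$ is $S!$-correctable.

Fix $M_1,\dots,M_t$ and an index $1\le k\le t$, and consider integer solutions of $u_i=M_iu_{i-1}$. Let $\Lambda^-$ be the group of values $u_k$ of the solutions defined for $0\le i\le k$. Let $\Lambda^+$ be the group of values $u_k$ of the solutions defined for $k\le i\le t$.

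For each $y\in\mathbb Z^n$, choose a run that uses $M_1,\dots,M_t$ and passes through $y$ at time $k$. Write its trace as $\alpha_y\beta_y$, where $\alpha_y$ has length $k$.

Suppose that $\alpha_y$ and $\alpha_{y'}$ lead to the same state of the automaton. Then $\alpha_y\beta_{y'}$ is the trace of some run. Let $z$ be the vector of this run at time $k$. Subtracting runs that take the same transitions gives $z-y\in\Lambda^-$ and $z-y'\in\Lambda^+$. Hence $y-y'\in\Lambda^-+\Lambda^+$. This subgroup therefore has index at most $S$ in $\mathbb Z^n$, and so it contains $S!\,\mathbb Z^n$.

Given $e_k\in S!\,\mathbb Z^n$, write $e_k=v^+-v^-$ with $v^\pm\in\Lambda^\pm$. For $i<k$, follow a solution that ends at $v^-$. For $i\ge k$, follow a solution that starts at $v^+$. The resulting sequence satisfies (2) with error $e_k$ at step $k$ and error $0$ at all other steps. Summing these sequences over $k$ solves (2) in general. ∎

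*Proof of Theorem 4.* Let $\mathcal O$ be the ring of integers of $F$. Since the matrices commute, $F^n$ is the direct sum of their joint generalized eigenspaces $E_\lambda$, indexed by the joint eigenvalues.

**(a) implies (b).** Choose $C\in GL_n(F)$ such that all matrices $CMC^{-1}$ are lower triangular, with a joint eigenvalue at each diagonal position. Let the integer $d\ge1$ clear the denominators of $C$, of $C^{-1}$ and of these triangular matrices.

By (a), for each $\lambda$ and $\mathfrak p$, the valuations $v_{\mathfrak p}(\lambda(M))$ are all non-negative or all non-positive. The proof of Property 2(2) then shows that each diagonal recurrence with errors in $d^i\mathcal O$ has a solution in $d^i\mathcal O$.

Take errors $e_k\in d^{n+1}\mathbb Z^n$, so that $Ce_k\in d^n\mathcal O^n$. We solve the triangular system one coordinate at a time, with coordinate $i$ in $d^{n+1-i}\mathcal O$. This is possible because the earlier coordinates lie in $d^{n+2-i}\mathcal O$, and so contribute an error in $d^{n+1-i}\mathcal O$. Multiplying by $C^{-1}$ gives a solution of (2) in $\mathcal O^n$.

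Since $1$ belongs to a $\mathbb Z$-basis of $\mathcal O$, there is a $\mathbb Q$-linear map $F\to\mathbb Q$ that fixes $1$ and sends $\mathcal O$ into $\mathbb Z$. Applying it to each coordinate gives a solution of (2) in $\mathbb Z^n$.

**(b) implies (c).** This follows from Property 2(1) and Theorem 2.

**(c) implies (d).** A location $\ell$ is unreachable exactly when $1\in I_\ell$.

**(d) implies (a).** Suppose that (a) fails for $\lambda,\mathfrak p,A,B$. Write $v=v_{\mathfrak p}$, $a=v(\lambda(A))>0$ and $b=-v(\lambda(B))>0$. Let $p$ be the rational prime below $\mathfrak p$, and scale the row vector $\varphi$ of $\lambda$ so that its entries lie in $\mathcal O$. We will store a counter in the valuation $v(\varphi x)$.

We first prove the following claim. *There is an integer $h\ge0$ such that, for every finite set of pairs $(i,j)\in\mathbb N^2$ with $ai\ge bj$, some $x\in\mathbb Z^n$ satisfies $v(\varphi x)=h$ and $A^iB^jx\in\mathbb Z^n$ for all these pairs.*

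The form $\varphi$ vanishes on each $E_{\lambda'}$ with $\lambda'\ne\lambda$, so $\varphi\eta\neq0$ for some $\eta\in E_\lambda$. On $E_\lambda$ we have $A=\lambda(A)(Id+U)$ and $B=\lambda(B)(Id+V)$, where $U$ and $V$ are commuting nilpotent maps. By the binomial formula, $A^iB^j\eta$ is $\lambda(A)^i\lambda(B)^j$ times an integer combination of finitely many fixed vectors. The vectors $A^iB^j\eta$ with $ai\ge bj$ are therefore bounded over the completion $F_{\mathfrak p}$.

Expand $\eta$ along a $\mathbb Q_p$-basis of $F_{\mathfrak p}$. Since $A$ and $B$ are rational, each component has the same boundedness property. At least one component $\xi\in\mathbb Q_p^n$ satisfies $\varphi\xi\ne0$. Multiply $\xi$ by a power of $p$ so that $A^iB^j\xi\in\mathbb Z_p^n$ whenever $ai\ge bj$, and put $h=v(\varphi\xi)$.

Given finitely many pairs, the Chinese remainder theorem provides $x\in\mathbb Z^n$ that is arbitrarily close to $\xi$ at $p$ and arbitrarily divisible by the other primes in the denominators of $A$ and $B$. Such an $x$ proves the claim.

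Now take a two-counter machine that starts from zero and decrements a counter only after finding it nonzero. Halting is undecidable for these machines [11]. Represent each counter by a block $x\in\mathbb Z^n$, where the value $c$ is encoded by

$$v(\varphi x)=h+abc .$$

The operations are implemented as follows.

- An increment applies $A$ to the block $b$ times, and a decrement applies $B$ to it $a$ times. Each application is guarded by the integrality of its result, which is a congruence condition.
- A zero test checks whether $v(\varphi x)=h$. This depends only on $x$ modulo $p^{h+1}$.
- The program begins by checking that both counters are zero.

This is an $\mathcal M$-program. Since $\varphi A=\lambda(A)\varphi$ and $\varphi B=\lambda(B)\varphi$, every run follows the computation of the machine for as long as the run lasts.

If the machine halts, its computation applies finitely many products $A^iB^j$ to each block, and all of them satisfy $ai\ge bj$. The claim then gives initial vectors for which no integrality guard fails. So the final location is reachable exactly when the machine halts, and (d) fails. ∎

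### Undecidability

*Proof of Theorem 5.* For an affine expression $e$ and an integer $\beta\ge1$, the expression

$$(e-i)\operatorname{div}\beta\ -\ (e-i-1)\operatorname{div}\beta$$

equals $1$ if $e\equiv i\pmod\beta$, and $0$ otherwise. Its symbolic form contains remainders but no variables. Integer combinations of such expressions give any integer function of $e\bmod\beta$. Several residues can be packed into one by using a larger modulus. We call these expressions *lookups*. They are affine and do not contribute to the matrices $M_j$.

(1) At each step, a queue machine removes the first letter of its queue. Depending on that letter and on its state, it changes state and appends a word of length at most $L$, where $L\ge1$. These machines generalize tag systems, so it is undecidable whether one reaches a given state *halt* [11].

Add a blank letter $0$, and pad every appended word with blanks to length exactly $L$. On reading a blank, the machine keeps its state and appends $L$ blanks. This does not change the set of states reached.

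Encode states and letters as digits in a base $\beta$. Let $c$ hold the state. Let $x$ hold the queue, with its first letter as the lowest digit, and let $y=\beta^{l-1}$, where $l\ge1$ is the length of the queue. One step is

$$(y,x,c):=\big(\beta^{L-1}y,\ \ x\operatorname{div}\beta+y\cdot\mathit{out},\ \ \mathit{next}\big),$$

where $\mathit{out}$ and $\mathit{next}$ are lookups on $c\bmod\beta$ and $x\bmod\beta$. This loop is solvable with blocks $y,x,c$. The product of the factors $c-i$, over all states $i$ other than *halt*, vanishes on the orbit exactly when *halt* is never reached.

For (2) and (3), we use machines with three special states. No transition enters *start*, and both *halt* and *sink* lead to *sink*. Unused state codes behave like *sink*. A variable $z$ is incremented at each step taken from *start* or from *halt*.

Along any run, $z-z_0\in\{0,1,2\}$. The value $2$ is attained by some run exactly when *halt* can be reached from *start*. So $(z-z_0)(z-z_0-1)$ is a parametrized invariant exactly when *halt* cannot be reached from *start*.

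(2) Given a Turing machine, build another one that behaves as follows from *start*, whatever its tape contains. It writes two end markers and simulates the given machine on empty input between them, moving the markers outwards when necessary. It enters *halt* exactly when the simulation ends.

Encode letters and states as digits in a base $\beta$. Let $x$ hold the cells to the left of the head, and let $y$ hold the other cells, with the nearest cell as the lowest digit. The state is $c\bmod\beta$. Let $\mathit{wr}$ be the lookup that gives the letter to write. The two bodies move right and left respectively:

$$(x,y):=(\beta x+\mathit{wr},\ \ y\operatorname{div}\beta),$$

$$(x,y):=\big(x\operatorname{div}\beta,\ \ \beta\,(y-(y\bmod\beta)+\mathit{wr})+(x\bmod\beta)\big).$$

Each body simultaneously updates $z$ and $c$. It sets $c$ to the next state if its direction is the one the machine prescribes, and to *sink* otherwise. Thus *halt* can be reached from *start* exactly when the given machine halts.

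(3) When division rounds towards zero, $e-(2e-1)/2$ is the indicator $[e>0]$, as observed in [3]. Hence $[e=i]=[e-i+1>0]-[e-i>0]$ is expressible, and so is every finitely supported integer function of $e$.

Take a two-counter machine with counters $x,y$ and state $c$. Give *sink* the code $0$, and let *start* lead to *sink* unless $x=y=0$. The integer

$$e=16c+[x>0]+2[-x>0]+4[y>0]+8[-y>0]$$

determines the state and the signs of both counters. The next state and the increments of $x$, $y$ and $z$ are finitely supported functions of $e$. One affine body therefore performs a step of the machine. ∎

### Complexity

*Proof of Theorem 6.* For the upper bound, let $m$ be the product of the divisors. The updates are affine, with coefficients of polynomial bit size and denominators dividing $m$. Theorem 1 applies with $q=m$ and $N=m^n$. The states and edges of $\mathcal A_N$ have descriptions of polynomial size and can be enumerated in polynomial space.

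Let $d$ be the degree of $P$. The space $W$ of polynomials in $(X_0,X)$ of degree at most $d$ has dimension at most $2^{2n+d}$. Build a $\mathbb Q$-weighted automaton with one copy of $W$ for each state of $\mathcal A_N$, and one output coordinate.

- It starts with $P$ in every copy.
- It reads paths backwards. On an edge from $\sigma$ to $\sigma'$ with update $g$, it sends the polynomial $R$ in copy $\sigma'$ to $R(X_0,g(X))$ in copy $\sigma$, and erases everything else.
- On a letter naming a monomial, it outputs the coefficient of that monomial in $R(X,X)$, summed over the copies, and erases the copies.

All states of $\mathcal A_N$ are initial. By (5) and Theorem 1, this weighted automaton outputs zero on every word exactly when $P$ is a parametrized invariant. Its size is exponential, and each of its weights is computable in polynomial space.

Testing whether a weighted automaton is zero is in NC, by the following standard argument (compare [16]). Let it have dimension $D$, initial vector $\alpha$, matrices $A_e$ and final vector $\eta$. It is zero exactly when it is zero on all words shorter than $D$. The sum of the squares of its outputs on these words is

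$$\sum_{k<D}(\alpha\otimes\alpha)\Big(\sum_eA_e\otimes A_e\Big)^k(\eta\otimes\eta).$$

Rational matrix powering is in uniform NC, so this sum can be tested in polylogarithmic space. We run the test on our exponentially large automaton, recomputing its weights when they are needed. This uses polynomial space.

For the lower bound, take a polynomial-space Turing machine and an input. In polynomial time we can build a Boolean circuit that computes the next configuration, with three extra configurations *start*, *halt* and *sink*. Nothing leads to *start*, and *start* leads to the initial configuration. Accepting configurations lead to *halt*. Rejecting and invalid configurations, *halt* and *sink* all lead to *sink*.

Use one variable for each bit, read modulo $2$, and one for each gate. Negation is $1-a$ and conjunction is $(a+b)\operatorname{div}2$, so the circuit is an affine body. Increment $z$ at *start* and at *halt*, as in the previous proof. Then $(z-z_0)(z-z_0-1)$ is a parametrized invariant exactly when the machine does not accept. Since PSPACE is closed under complement, the problem is PSPACE-hard. ∎
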